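# On Scalar Adaptivity in Nonsmooth Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

MEAZO (Dbouk et al., 2026) is an adaptive zeroth-order (ZO) optimizer whose state is a single scalar. Its known guarantee requires smooth sample losses and stops at an error floor proportional to the dimension $d$. We remove both restrictions and assume only Lipschitz losses. We first show that MEAZO, unchanged, finds a $(\delta,\tau)$-Goldstein stationary point with $O(d\delta^{-1}\tau^{-4})$ function evaluations. Our main result is that a randomly rounded form of MEAZO needs only $O(d\delta^{-1}\tau^{-3})$ evaluations, up to one logarithmic factor. It still keeps one scalar and uses two evaluations per step. To our knowledge, this rate was previously attained only with a momentum vector, and the best bound without vector-valued state was $O(d^{3/2}\delta^{-1}\tau^{-4})$. The proof replaces the descent lemma by a time-reversal inequality.

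## 1 Introduction

ZO methods are attractive for fine-tuning large models because they can run in place. Random directions are regenerated from seeds, so the parameter vector is the only vector in memory (Malladi et al., 2023). A momentum buffer gives up this advantage. Dbouk et al. (2026) obtain adaptivity without such a buffer: their method, MEAZO, normalizes each step by one running scalar.

Their main result (Theorem 4.7) concerns sample losses that are $L$-smooth and $G$-Lipschitz, with gradient variance $\sigma^2$. With $q$ directions per step, it gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2=O\Big(\frac{F(x_0)-F^*}{\eta T}+\sigma^2+\frac dq\sigma^2+\frac{d^2}q\varepsilon^2\Big).\tag{1}$$

No choice of hyperparameters makes this bound vanish. For $q=1$, the value used in their fine-tuning experiments, it is at least $2d\sigma^2$. It says nothing about nonsmooth losses.

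The floor alone can be removed by standard arguments. The harder question is how fast a method with scalar state can be when there is no smoothness constant to rely on. The best known rate, due to Kornowski and Shamir (2024), uses momentum. The known rate for in-place methods is slower by a factor $\sqrt d/\tau$, where $\tau$ is the target accuracy.

We close this gap up to a logarithm. Theorem 3.2 recovers the factor $\sqrt d$ for MEAZO itself. Theorem 4.2 also recovers the factor $1/\tau$, for a variant that rounds the normalized step at random. Both theorems hold for every step size. Under the assumptions of (1), both give convergence to zero once the parameters are tuned to the horizon.

**Table 1.** Evaluations needed to find a $(\delta,\tau)$-Goldstein stationary point. Dependence on $G$ and on the initial gap is suppressed.

| Result | Needs smoothness | State besides $x$ | Evaluations |
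|---|---|---|---|
| Dbouk et al. (2026), $q=1$ | yes | $O(1)$ | no bound for $\tau^2<2d\sigma^2$ |
| Lin et al. (2022) | no | $O(1)$ | $d^{3/2}\delta^{-1}\tau^{-4}$ |
| Chen et al. (2023) | no | $\Theta(d)$ | $d^{3/2}\delta^{-1}\tau^{-3}$ |
| Kornowski and Shamir (2024) | no | $\Theta(d)$ | $d\,\delta^{-1}\tau^{-3}$ |
| **MEAZO, Theorem 3.2** | no | $O(1)$ | $d\,\delta^{-1}\tau^{-4}$ |
| **Rounded MEAZO, Theorem 4.2** | no | $O(1)$ | $d\,\delta^{-1}\tau^{-3}\log$ (leading term) |

## 2 Problem Setup and Notation

**Notation.** Norms are Euclidean. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $\mu$ for its uniform probability measure. The letters $c,C$ denote positive universal constants that may change from line to line.

**Setup.** We minimize $F(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$ using independent samples of $\xi$. The only standing assumption is the following.

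**Assumption 2.1 (Lipschitz Losses).** Every $f(\cdot;\xi)$ is $G$-Lipschitz, and $F(x_0)-F^*\le D$ for some $D>0$, where $F^*=\inf F$.

This is the bounded-gradient assumption of Dbouk et al., in the form $\|\nabla f\|\le G$ used in their proofs, without differentiability.

**Definition 2.2 (Goldstein, 1977).** Let $\partial_\delta F(x)$ be the convex hull of the Clarke subgradients of $F$ at points within distance $\delta$ of $x$. This set is compact. Put
$$\|\nabla F(x)\|_\delta=\min\{\|h\|:h\in\partial_\delta F(x)\}.$$
The point $x$ is *$(\delta,\tau)$-stationary* if $\|\nabla F(x)\|_\delta\le\tau$.

We always have $\|\nabla F(x)\|_\delta\le G$. If $F$ is $L$-smooth, then

$$\|\nabla F(x)\|\le\|\nabla F(x)\|_\delta+L\delta.\tag{2}$$

**ZO Optimization.** The projected gradient in a direction $u\in\mathbb S$ is
$$\Delta f_\varepsilon(x;u,\xi)=\frac{f(x+\varepsilon u;\xi)-f(x-\varepsilon u;\xi)}{2\varepsilon}.$$
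Let $F_\varepsilon(x)$ be the average of $F$ over the ball of radius $\varepsilon$ around $x$. For $u\sim\mu$,

$$\nabla F_\varepsilon(x)=\frac d\varepsilon\mathbb E[F(x+\varepsilon u)u]=d\,\mathbb E[\Delta f_\varepsilon(x;u,\xi)u]\in\partial_\varepsilon F(x).\tag{3}$$

The identities are due to Flaxman et al. (2005), and the inclusion is Theorem 3.1 of Lin et al. (2022).

**MEAZO.** We take $q=1$ throughout. Let $u_t\sim\mu$, $g_t=\Delta f_\varepsilon(x_t;u_t,\xi_t)$ and $v_{-1}=0$. The recursion analyzed by Dbouk et al. is

$$v_t=\beta v_{t-1}+(1-\beta)g_t^2,\qquad x_{t+1}=x_t-\frac{\eta\,d\,g_t}{\sqrt{v_t}+\zeta}\,u_t.\tag{4}$$

## 3 Smoothness and Zeroth-order Optimization

The usual nonsmooth analysis applies the descent lemma to $F_\varepsilon$. The smoothness constant of $F_\varepsilon$ can be of order $\sqrt d\,G/\varepsilon$, which accounts for the factor $d^{3/2}$ in Table 1. A ZO step, however, follows a random direction, where the curvature is smaller by a factor $\sqrt d$. This remains true when the step length depends on the direction.

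Put $L_\varepsilon=\min\{L,G/\varepsilon\}$, where $L$ is the smoothness constant of $F$, and $L=\infty$ if $F$ is not smooth.

**Proposition 3.1 (Curvature Along a Random Direction).** *Let $u\sim\mu$. Let $\gamma$ be a real random variable, possibly dependent on $u$, with $\mathbb P(|\gamma|>s)\le2e^{-s^2/b^2}$ for all $s>0$. Then, for every $x$,*
$$\mathbb E\big|F_\varepsilon(x+\gamma u)-F_\varepsilon(x)-\gamma\langle\nabla F_\varepsilon(x),u\rangle\big|\le CL_\varepsilon b^2.$$

**Theorem 3.2 (MEAZO).** *Under Assumption 2.1, for all $\eta,\zeta,\varepsilon>0$ and $\beta\in[0,1)$, the iterates (4) satisfy*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_\varepsilon(x_t)\|^2\le2\alpha\left[\frac{D+G\varepsilon}{\eta T}+C\frac{\eta\,dL_\varepsilon G^2}{\zeta^2}+C\frac{(1-\beta)G^4}{d\,\zeta^3}\right],$$
*where $\alpha=\sqrt\beta\,G+\zeta$.*

The proofs are in Appendices C.1 and C.2.

Take $\zeta=G$, $\varepsilon=\delta$, $\eta=c\tau^2\delta/(dG^2)$ and $1-\beta\le cd\tau^2/G^2$. By (3), a uniformly random iterate has $\mathbb E\|\nabla F\|_\delta^2\le\tau^2$ after
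$$T=O\Big(\frac{dG^3(D+G\delta)}{\delta\tau^4}\Big)$$
steps. If $d\ge G^2/(c\tau^2)$, every $\beta$ is allowed.

For smooth $F$ we have $\|\nabla F-\nabla F_\varepsilon\|\le L\varepsilon$. The theorem therefore also bounds the left side of (1), with no floor.

## 4 Rounded MEAZO

**Design Intuition.** The exponent $4$ above arises because the descent lemma charges every step for its second-order effect. Noise of constant size behaves better than this accounting suggests. A diffusion at constant temperature can travel far only by lowering its energy. This principle can fail when the temperature depends on the position (Landauer, 1975), as it does in (4).

We therefore make the law of the step length independent of the data, and let the projected gradient determine only the sign. The proofs do not rely on this intuition.

**Update Rule.** Algorithm 1 makes three changes to MEAZO:

- The tracked scalar is the running maximum of $|g_t|$, rounded up to a dyadic grid.
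- The normalized projected gradient is rounded without bias to a random sign, then multiplied by an exponential variable.
- The two query points share a small Gaussian shift.

> **Algorithm 1: Rounded MEAZO**
>
> **Input:** $x_0$, step size $\eta>0$, initial scale $\zeta>0$, horizon $T\ge3$.
>
> **Initialize:** $m_{-1}=\zeta$, $\rho=\eta\sqrt{8\ln T}$, and any $\varepsilon\in(0,\eta/\sqrt T\,]$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw $\xi_t$, $u_t\sim\mu$, $z_t\sim\mathcal N(0,I_d)$ and $\lambda_t\sim\mathrm{Exp}(1)$ independently.
> 2. Compute $g_t=\Delta f_\varepsilon(x_t+\rho z_t;u_t,\xi_t)$.
> 3. Set $m_t=m_{t-1}$, and double $m_t$ while $m_t<|g_t|$.
> 4. Set $w_t=u_t$ with probability $\frac12(1-g_t/m_t)$, and $w_t=-u_t$ otherwise.
> 5. Set $x_{t+1}=x_t+\eta\lambda_tw_t$.

Averaged over the sign and $\lambda_t$, the step is $-\eta g_tu_t/m_t$. This is the step in (4), with $m_t$ in place of $\sqrt{v_t}+\zeta$ and the factor $d$ absorbed into $\eta$.

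The memory footprint is that of MEAZO. The vectors $u_t$ and $z_t$ are regenerated from seeds, and only $x_t$ and $m_t$ survive an iteration. To output a uniformly random iterate, one draws the stopping time in advance. The update does not use $G$.

### 4.1 Theoretical Guarantees

The analysis has two parts. We first prove a general inequality for walks with biased signs. We then apply it between successive doublings of $m_t$.

**Time Reversal.** The next result compares the directions taken by such a walk with independent uniform directions. It needs no regularity.

**Theorem 4.1 (Time-Reversal Inequality).** *Let $a:\mathbb R^d\times\mathbb S\to[-1,1]$ be measurable and odd in its second argument. Consider the chain $y_{i+1}=y_i+\eta\lambda_iw_i$ in which, given the past, $(w_i,\lambda_i)$ has law $(1+a(y_i,w))\,\mu(dw)\,e^{-\lambda}d\lambda$. Put*
$$A_i=\int_0^{\lambda_i}a(y_i+\eta sw_i,w_i)\,ds.$$
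*Then, for every $N\ge1$, measurable $\Psi:\mathbb S^N\to[0,\infty)$ and Borel set $B\subset\mathbb R^d$,*
$$\int_{\mathbb R^d}\mathbb E\Big[\Psi(w_0,\dots,w_{N-1})\,e^{-\sum_{i<N}A_i}\,\mathbf 1\{y_N\in B\}\,\Big|\,y_0=y\Big]dy\le\operatorname{vol}(B)\int\Psi\,d\mu^{\otimes N}.$$

The proof is in Appendix C.3.

In our application, $\sum A_i$ is essentially the decrease of the objective divided by $\eta m$. That decrease is bounded, so on most time windows the directions $w_t$ must cancel as well as independent ones would. The conditional mean of $w_t$ is nearly proportional to a smoothed gradient. Hence the gradients along the window cancel too, which is Goldstein stationarity.

**Rounded MEAZO.** Our main result makes this argument quantitative.

**Theorem 4.2 (Rounded MEAZO).** *Under Assumption 2.1, define*
$$\ell=\ln T,\qquad\kappa=d+\ell,\qquad M=\zeta+G\sqrt{\ell/\kappa}.$$
*For all $\eta,\zeta>0$ and $T\ge3$, the iterates of Algorithm 1 satisfy, for every $\delta>0$,*
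$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|_\delta^2\le C\left[\frac{dMD}{\eta T}+\frac{\kappa^2M^2\eta^2}{\delta^2}+\frac{d^2M^2\ell}T\right].$$

The proof is in Appendix C.4. The gain over Theorem 3.2 is in the middle term, which is now quadratic in $\eta$.

**Corollary 4.3 (Convergence Rate).** *Suppose $\zeta\le G/\sqrt{d+1}$.*

*(a) For $\eta=\big(dD\delta^2/(\kappa^2MT)\big)^{1/3}$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|_\delta^2\le C\left[\Big(\frac{dG^2D\ln T}{\delta T}\Big)^{2/3}+\frac{dG^2\ln^2T}T\right].$$
*The right side is at most $\tau^2$ for some*
$$T=O\Big(\frac{dG^2D}{\delta\tau^3}\Lambda+\frac{dG^2}{\tau^2}\Lambda^2\Big),\qquad\Lambda=\ln\Big(3+\frac{dG^2D}{\delta\tau^3}+\frac{dG^2}{\tau^2}\Big),$$
*whenever $0<\tau\le G$.*

*(b) If $F$ is also $L$-smooth and $\eta=\sqrt{dD/(\kappa LT)}$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le C\left[G\sqrt{\frac{dLD\ln T}T}+\frac{dG^2\ln^2T}T\right].$$

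The proof is in Appendix C.5. Neither bound deteriorates as $\zeta\to0$. Part (b) bounds the same quantity as (1). It needs smoothness only of the population loss, and its step size does not depend on $G$.

**Remark 4.4.** The leading term in (a) is the bound of Kornowski and Shamir (2024) multiplied by $\Lambda$. Xia and Yuan (2026) show that $\Omega(dG^2D\delta^{-1}\tau^{-3})$ evaluations are necessary, with unlimited memory, when $C\tau^2\le D\tau/\delta\le G^2$ and $d$ is large enough. Both papers bound the sample Lipschitz constants only in mean square. That class is larger than ours, so we do not claim a lower bound under Assumption 2.1 itself.

## 5 Discussion and Future Work

Appendix A discusses related work. Our results show that, for Lipschitz losses, the best known ZO rate can be reached up to a logarithm without a momentum vector.

Several questions remain:

- We do not know whether the unrounded recursion (4) can reach the exponent $3$.
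- The logarithm in Corollary 4.3 comes from the running maximum, and we do not know whether it is needed.
- Our bounds cover $q=1$ and are stated in terms of $G$. They do not recover the faster $1/T$ rate of smooth, nearly noiseless problems.
- We report no experiments. The behavior of Algorithm 1 in low-precision arithmetic is untested.

## A Related Work

### A.1 Nonsmooth Zeroth-Order Optimization

Lin et al. (2022) analyze ZO-SGD through $F_\varepsilon$, and Chen et al. (2023) add variance reduction. Kornowski and Shamir (2024) use the online-to-nonconvex conversion of Cutkosky et al. (2023), whose online learner stores a vector. From that line of work we take the idea of certifying stationarity by averaging gradients over a short stretch of the trajectory. Joint lower bounds in dimension and accuracy are due to Zhang et al. (2026) on balls and to Xia and Yuan (2026) on $\mathbb R^d$.

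The concentration bound (5) below follows Shamir (2017). A finite difference at a randomly shifted point appears in Duchi et al. (2015). Proposition 3.1 is a nonsmooth counterpart of the observation that ZO methods depend on the trace of the Hessian (Malladi et al., 2023; Yue et al., 2023).

### A.2 Adaptive and Randomized Steps

Chen et al. (2019) analyze coordinate-wise adaptive ZO methods under smoothness. Ye and Luo (2026) analyze scalar normalization under generalized smoothness. The surrogate step size in Appendix C.2 is that of Zaheer et al. (2018), also used by Dbouk et al. A running maximum as normalizer appears in Reddi et al. (2018).

Unbiased rounding is standard in gradient compression (Alistarh et al., 2017), and Yu et al. (2026) use unbiased signs for nonsmooth first-order optimization. Exponential step lengths were used, together with momentum, by Zhang and Cutkosky (2024).

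Steps whose signs are biased by the gradient appear in sampling (Livingstone and Zanella, 2022; Mensch et al., 2026). The chain in Theorem 4.1 is a velocity-jump process observed at its jumps. Such processes can preserve Gibbs measures exactly (Monmarché et al., 2020), even with stochastic gradients (Bierkens et al., 2019). The inequality itself is of the same kind as the fluctuation relations of Jarzynski (1997) and Crooks (1999). The principle that reversible chains move at most diffusively underlies the notion of Markov type (Ball, 1992). Our contribution is to derive a stationarity rate from these ideas, with a noisy ZO oracle and an adaptive scale.

## B General Definitions and Lemmas

**Lemma B.1 (Concentration).** *Let $u\sim\mu$.*

1. *$\mathbb Ee^{\langle\theta,u\rangle}\le e^{\|\theta\|^2/(2d)}$ for all $\theta\in\mathbb R^d$.*
2. *If $\varphi:\mathbb S\to\mathbb R$ is $1$-Lipschitz, then $\mathbb P(|\varphi(u)-\mathbb E\varphi(u)|>s)\le2e^{-cds^2}$.*
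3. *If a random vector $X\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle\theta,X\rangle}\le e^{v\|\theta\|^2/2}$ for all $\theta$, then $\mathbb Ee^{\|X\|^2/(4v)}\le2^{d/2}$.*

*Proof.* Item 1 follows by expanding the exponential, since odd moments vanish and
$$\mathbb Eu_1^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k}.$$
Item 2 is Lévy's inequality (Vershynin, 2018, Theorem 5.1.4). For item 3, take an independent $z\sim\mathcal N(0,I_d)$. Then
$$\mathbb Ee^{\|X\|^2/(4v)}=\mathbb Ee^{\langle z,X\rangle/\sqrt{2v}}\le\mathbb Ee^{\|z\|^2/4}=2^{d/2}.\qquad∎$$

For fixed $x$ and $\xi$, the map $u\mapsto\Delta f_\varepsilon(x;u,\xi)$ is odd and $G$-Lipschitz. Therefore

$$|\Delta f_\varepsilon(x;u,\xi)|\le G,\qquad\mathbb P_u\big(|\Delta f_\varepsilon(x;u,\xi)|>s\big)\le2e^{-cds^2/G^2}.\tag{5}$$

**Lemma B.2 (Gaussian Smoothing).** *Take $\rho,\varepsilon$ as in Algorithm 1 and $\ell,\kappa$ as in Theorem 4.2. Let $z\sim\mathcal N(0,I_d)$ and $H(x)=\mathbb EF(x+\rho z)$. For all $x\in\mathbb R^d$ and $w\in\mathbb S$:*

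1. *$H$ is smooth and $G$-Lipschitz, and $F^*\le H\le F+G\rho\sqrt d$.*
2. *$\big|\mathbb E_{\xi,z}\Delta f_\varepsilon(x+\rho z;w,\xi)-\langle\nabla H(x),w\rangle\big|\le G/T$.*
3. *$\nabla H(x)$ is within distance $2G/T$ of $\partial_{\delta_0}F(x)$, where $\delta_0=5\eta\sqrt{\kappa\ell}$.*
4. *For measurable $\varphi:\mathbb R^d\to[0,G]$ and an independent $\lambda\sim\mathrm{Exp}(1)$,*
$$\mathbb E\varphi(x+\eta\lambda w+\rho z)\le2\,\mathbb E\varphi(x+\rho z)+2G/T.$$

*Proof.* Item 1 is immediate. By Rademacher's theorem and dominated convergence, $\nabla H(x)=\mathbb E\nabla F(x+\rho z)$.

For item 2, differentiating the Gaussian density twice gives
$$\partial_w^3H(x)=\rho^{-2}\,\mathbb E\big[\partial_wF(x+\rho z)(\langle z,w\rangle^2-1)\big].$$
Hence $|\partial_w^3H|\le\sqrt2G/\rho^2$. The expectation in item 2 is a central difference of $H$, so its error is at most $\sqrt2G\varepsilon^2/(6\rho^2)\le G/T$.

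For item 3, the event $\|z\|\le\sqrt d+\sqrt{2\ell}$ has probability at least $1-1/T$ by Gaussian concentration. On this event, $\rho\|z\|\le\eta\sqrt{24\kappa\ell}\le\delta_0$. The conditional mean of $\nabla F(x+\rho z)$ on the event thus lies in $\partial_{\delta_0}F(x)$. It differs from the unconditional mean by at most $2G/T$.

For item 4, let $p=\eta/\rho=(8\ell)^{-1/2}$. The density of $z+p\lambda w$ with respect to the law of $z$, at a point $y$, is
$$\int_0^\infty\exp\big(-s+ps\langle y,w\rangle-p^2s^2/2\big)\,ds.$$
This is at most $2$ when $\langle y,w\rangle\le1/(2p)$. For the remaining region, Chernoff's bound with parameter $1/(2p)$ gives
$$\mathbb P\big(\langle z,w\rangle+p\lambda>1/(2p)\big)\le e^{-1/(4p^2)}\cdot e^{1/(8p^2)}\cdot2=2/T.\qquad∎$$

## C Omitted Proofs and Derivations

Throughout, $\mathcal F_t$ is generated by all draws made before iteration $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

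### C.1 Proof of Proposition 3.1

For $s>0$, put $\Gamma_s(u)=\langle\nabla F_\varepsilon(x+su)-\nabla F_\varepsilon(x),u\rangle$. We claim that

$$\big(\mathbb E\,\Gamma_s(u)^2\big)^{1/2}\le CL_\varepsilon s.\tag{6}$$

If $F$ is $L$-smooth, then so is $F_\varepsilon$, and $|\Gamma_s|\le Ls$. It remains to prove the bound $CGs/\varepsilon$.

*Mean.* Let $u'\sim\mu$ be independent of $u$. Apply (3) first with radius $\varepsilon$ and then with radius $s$:
$$\mathbb E\,\Gamma_s(u)=\frac d\varepsilon\mathbb E\big[F(x+su+\varepsilon u')\langle u,u'\rangle\big]=\frac s\varepsilon\mathbb E\langle\nabla F_s(x+\varepsilon u'),u'\rangle.$$
So $|\mathbb E\,\Gamma_s|\le Gs/\varepsilon$.

*Fluctuation.* For a unit vector $\theta$, (3) gives
$$\langle\nabla F_\varepsilon(y)-\nabla F_\varepsilon(y'),\theta\rangle\le\frac d\varepsilon G\|y-y'\|\,\mathbb E|\langle u,\theta\rangle|\le\frac{\sqrt d\,G}\varepsilon\|y-y'\|.$$
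Thus $\Gamma_s$ is $(2s\sqrt d\,G/\varepsilon)$-Lipschitz on $\mathbb S$. By Lemma B.1(2), its standard deviation is at most $CGs/\varepsilon$. This proves (6).

The remainder in the proposition equals $\int_0^{|\gamma|}\Gamma_s(\operatorname{sign}(\gamma)u)\,ds$. By Cauchy–Schwarz and (6), its expected absolute value is at most
$$\int_0^\infty\mathbb E\Big[\big(|\Gamma_s(u)|+|\Gamma_s(-u)|\big)\mathbf 1\{|\gamma|>s\}\Big]ds\le CL_\varepsilon\int_0^\infty se^{-s^2/(2b^2)}ds=CL_\varepsilon b^2.\qquad∎$$

### C.2 Proof of Theorem 3.2

Write
$$h_t=\nabla F_\varepsilon(x_t),\qquad\eta_t=\frac\eta{\sqrt{v_t}+\zeta},\qquad\tilde\eta_t=\frac\eta{\sqrt{\beta v_{t-1}}+\zeta}.$$
The surrogate $\tilde\eta_t$ is $\mathcal F_t$-measurable. Since $v_{t-1}\le G^2$,
$$\frac\eta\alpha\le\tilde\eta_t\le\frac\eta\zeta,\qquad0\le\tilde\eta_t-\eta_t\le\tilde\eta_t\frac{\sqrt{1-\beta}\,|g_t|}\zeta.$$

By (5), $\mathbb E_tg_t^4\le CG^4/d^2$. Cauchy–Schwarz then gives $d\,\mathbb E_t[g_t^2|\langle h_t,u_t\rangle|]\le CG^2\|h_t\|/\sqrt d$. Using (3) and Young's inequality,
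$$\mathbb E_t\big[\eta_t\,d\,g_t\langle h_t,u_t\rangle\big]\ge\tilde\eta_t\Big(\|h_t\|^2-\frac{C\sqrt{1-\beta}\,G^2}{\sqrt d\,\zeta}\|h_t\|\Big)\ge\frac\eta{2\alpha}\|h_t\|^2-\frac{C\eta(1-\beta)G^4}{d\,\zeta^3}.$$

Now apply Proposition 3.1 conditionally on $\mathcal F_t$, with $\gamma=-\eta_tdg_t$. By (5) we may take $b^2=C\eta^2dG^2/\zeta^2$. This yields
$$\mathbb E_tF_\varepsilon(x_{t+1})\le F_\varepsilon(x_t)-\frac\eta{2\alpha}\|h_t\|^2+\frac{C\eta(1-\beta)G^4}{d\,\zeta^3}+\frac{C\eta^2dL_\varepsilon G^2}{\zeta^2}.$$
Take expectations and sum over $t$. The theorem follows from $F^*\le F_\varepsilon\le F+G\varepsilon$. ∎

### C.3 Proof of Theorem 4.1

For $w\in\mathbb S$ and measurable $h\ge0$, define
$$(\mathcal K_wh)(y)=\int_0^\infty(1+a(y,w))\exp\Big(-\int_0^\lambda\big(1+a(y+\eta sw,w)\big)ds\Big)\,h(y+\eta\lambda w)\,d\lambda.$$
The exponential is the product of the density $e^{-\lambda}$ and the one-step weight $e^{-A}$. By the Markov property and Tonelli's theorem, the left side of the inequality equals

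$$\int\Psi(w_0,\dots,w_{N-1})\Big[\int_{\mathbb R^d}(\mathcal K_{w_0}\cdots\mathcal K_{w_{N-1}}\mathbf 1_B)(y)\,dy\Big]d\mu^{\otimes N}.\tag{7}$$

In $\int\mathcal K_wh$, substitute $y'=y+\eta\lambda w$, and replace $s$ by $\lambda-s$. With $k_{y'}(s)=1+a(y'-\eta sw,w)\in[0,2]$, we get
$$\int(\mathcal K_wh)(y)\,dy=\int h(y')\Big[\int_0^\infty k_{y'}(\lambda)\,e^{-\int_0^\lambda k_{y'}(s)ds}\,d\lambda\Big]dy'.$$
The inner integral equals $1-\exp(-\int_0^\infty k_{y'})\le1$. Hence $\int\mathcal K_wh\le\int h$. Applying this $N$ times bounds the bracket in (7) by $\operatorname{vol}(B)$. ∎

### C.4 Proof of Theorem 4.2

**Step 0: Reductions.** If $\delta<32\eta\sqrt{\kappa\ell}$, the middle term in the bracket is at least $G^2/1024$ and the theorem is trivial. So assume

$$\delta\ge32\eta\sqrt{\kappa\ell}.\tag{8}$$

Multiplying $M$ by a universal constant $C_0\ge3$ changes only $C$. We do so, with $C_0$ large enough that $\mathbb P(|g_t|>M/2)\le T^{-2}$. This is possible by (5). Indeed, if $d\le\ell$ then $M/2\ge G$, and if $d>\ell$ then $d(M/2)^2\ge C_0^2G^2\ell/8$.

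Let $\mathcal M=\{2^k\zeta:k\ge0\}\cap(0,M]$. Summing geometric series, and using $\ln x\le\sqrt x$, we have

$$\sum_{m\in\mathcal M}m\le2M,\qquad\sum_{m\in\mathcal M}m\ln\frac{2M}m\le5M.\tag{9}$$

Let $\mathcal E_0$ be the event that $|g_t|\le M/2$ and $\lambda_t\ge T^{-2}$ for all $t<T$, and that $\sum_{t<T}\lambda_t\le T^2$. Then $\mathbb P(\mathcal E_0^c)\le3/T$. Since $m_t\le\max\{\zeta,2\max_{s\le t}|g_s|\}$, on $\mathcal E_0$ every $m_t$ belongs to $\mathcal M$. Also, on $\mathcal E_0$ all iterates lie in the ball $B$ of radius $\eta T^2$ around $x_0$.

An *interval* is a nonempty set of consecutive integers in $\{1,\dots,T-1\}$. An *epoch* is a maximal interval on which $m_t$ is constant, and that constant is its *level*. Different epochs have different levels. For an interval $I$, put
$$S_I=\sum_{t\in I}w_t,\qquad Q_I=\frac{d\|S_I\|^2}{4|I|}.$$

Finally, let $r_t=\mathbb E_t\big[|g_t|\mathbf 1\{|g_t|>m_{t-1}\}\big]$. If $|g_t|>m_{t-1}$, then $|g_t|\le m_t\le2(m_t-m_{t-1})$. Since $m_{T-1}-\zeta\le2G$,

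$$\sum_{t<T}\mathbb Er_t\le4G.\tag{10}$$

**Step 1: The total work is bounded.** Let $\operatorname{clip}_m$ be the projection onto $[-m,m]$, and define
$$a_m(x,w)=-\frac1m\mathbb E_{\xi,z}\operatorname{clip}_m\big(\Delta f_\varepsilon(x+\rho z;w,\xi)\big),$$
$$\psi_m(x,w)=\mathbb E_{\xi,z}\big(|\Delta f_\varepsilon(x+\rho z;w,\xi)|-m\big)_+.$$
The function $a_m$ is odd in $w$ and takes values in $[-1,1]$. The function $\psi_m$ is even in $w$ and nonincreasing in $m$. Put
$$A_t=\int_0^{\lambda_t}a_{m_t}(x_t+\eta sw_t,w_t)\,ds,\qquad b_t=\int_0^{\lambda_t}\psi_{m_{t-1}}(x_t+\eta sw_t,w_t)\,ds.$$

By Lemma B.2(2),
$$m\,a_m(x,w)\le-\langle\nabla H(x),w\rangle+G/T+\psi_m(x,w).$$
Integrate this along each step and sum. The terms in $H$ telescope, and $H\ge F^*$, so

$$\sum_{t=1}^{T-1}m_tA_t\le W:=\frac{H(x_1)-F^*}\eta+\sum_{t=1}^{T-1}\Big(\frac{G\lambda_t}T+b_t\Big).\tag{11}$$

Note that $W\ge0$.

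For $\lambda\sim\mathrm{Exp}(1)$ and $\varphi\ge0$, we have $\mathbb E\int_0^\lambda\varphi(s)ds=\mathbb E\varphi(\lambda)$. The variable $\lambda_t$ is independent of $(\mathcal F_t,w_t)$. Lemma B.2(4) and the evenness of $\psi$ therefore give
$$\mathbb E[b_t\mid\mathcal F_t,w_t]=\mathbb E_\lambda\,\psi_{m_{t-1}}(x_t+\eta\lambda w_t,w_t)\le2\psi_{m_{t-1}}(x_t,u_t)+2G/T.$$
Moreover $\mathbb E_t\psi_{m_{t-1}}(x_t,u_t)=\mathbb E_t(|g_t|-m_{t-1})_+\le r_t$. By (10), $\sum_t\mathbb Eb_t\le10G$.

Lemma B.2(1) gives $\mathbb EH(x_1)\le F(x_0)+G\eta(1+\sqrt{8d\ell})$. Altogether,

$$\mathbb EW\le D/\eta+15G\sqrt{d\ell}.\tag{12}$$

**Step 2: The directions cancel.** Fix a deterministic interval $K=[i,j)$ and a level $m\in\mathcal M$. Define
$$\Psi_K=\sum_{\mathcal P}\prod_{I\in\mathcal P}e^{Q_I-\kappa},$$
where $\mathcal P$ ranges over the partitions of $K$ into intervals. This is a function of $(w_t)_{t\in K}$.

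For independent uniform directions, Lemma B.1(1) and (3) give $\mathbb Ee^{Q_I-\kappa}\le2^{d/2}e^{-\kappa}\le1/T$. Consequently
$$\int\Psi_K\,d\mu^{\otimes|K|}\le\sum_{\mathcal P}T^{-|\mathcal P|}=\frac1T\Big(1+\frac1T\Big)^{|K|-1}\le\frac eT\le1.$$

To apply Theorem 4.1, realize line 4 of Algorithm 1 by comparing the stated probability with an independent uniform variable. Start a *frozen* chain $(y_t)_{t\ge i}$ at $y_i=x_i$. It uses the same random draws as the algorithm, but replaces $g/m_t$ in line 4 by $\operatorname{clip}_m(g)/m$, where $g$ is its own projected gradient.

Given the past and $u_t=u$, the frozen chain chooses $+u$ with probability $\frac12(1+a_m(y_t,u))$. Its direction therefore has density
$$\tfrac12\big(1+a_m(y_t,w)\big)+\tfrac12\big(1-a_m(y_t,-w)\big)=1+a_m(y_t,w)$$
with respect to $\mu$. So, conditionally on $\mathcal F_i$, it is the chain of Theorem 4.1 with $a=a_m$. On the event $\{m_t=m\text{ for all }t\in K\}$ no clipping occurs during $K$. By induction, the frozen chain then coincides with the algorithm up to time $j$.

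Next we bound the density of the starting point. Let $\omega_d$ be the volume of the unit ball. At a point of norm $s$, the vector $\eta\lambda_{i-1}u_{i-1}$ has density $e^{-s/\eta}/(\eta\,d\,\omega_ds^{d-1})$. Since $w_{i-1}=\pm u_{i-1}$, the measure $\mathbb P(x_i\in\cdot\,,\ \lambda_{i-1}\ge T^{-2})$ has density at most $2T^{2d-2}/(d\,\omega_d\eta^d)$.

Since $\operatorname{vol}(B)=\omega_d\eta^dT^{2d}$, Theorem 4.1 gives
$$\mathbb E\Big[\Psi_K\,e^{-\sum_{t\in K}A_t}\,\mathbf 1_{\mathcal E_0}\,\mathbf 1\{m_t=m\text{ on }K\}\Big]\le T^{4d}.$$

Apply Markov's inequality at the threshold $T^{4d+3}\cdot2M/m$. Take a union bound over the at most $T^2$ intervals $K$ and over $m\in\mathcal M$, using (9). We obtain an event $\mathcal E_1$ with $\mathbb P(\mathcal E_1^c)\le1/T$ and the following property. On $\mathcal E_0\cap\mathcal E_1$, for every epoch $K$ of level $m$ and *every* partition $\mathcal P$ of $K$,
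$$\sum_{I\in\mathcal P}(Q_I-\kappa)\le\sum_{t\in K}A_t+7d\ell+\ln\frac{2M}m.$$

Multiply by $m$, sum over epochs, and use (9) and (11). For every partition of $\{1,\dots,T-1\}$ into intervals that refines the epochs,

$$\sum_Im_I(Q_I-\kappa)\le W+19\,d\ell M,\tag{13}$$

where $m_I$ denotes the level on $I$.

**Step 3: From directions to gradients.** For $m\in\mathcal M$, let
$$Y_t^m=m_tw_t\mathbf 1\{m_t\le m\},\qquad Z_I^m=\sum_{t\in I}\big(Y_t^m-\mathbb E_tY_t^m\big).$$

On $\{m_{t-1}\le m\}$, the condition $m_t\le m$ is equivalent to $|g_t|\le m$. Averaging over the sign shows that $\mathbb E_tY_t^m=-\mathbb E_t[g_tu_t\mathbf 1\{|g_t|\le m\}]$ on this event. By Lemma B.2(2) and $\mathbb E[uu^\top]=I_d/d$,

$$\big\|\nabla H(x_t)+d\,\mathbb E_tY_t^m\big\|\le d\,(r_t+G/T)\qquad\text{on }\{m_{t-1}\le m\}.\tag{14}$$

We have $|\langle\theta,Y_t^m\rangle|\le m|\langle\theta,u_t\rangle|$. Let $Y'$ be a conditionally independent copy of $Y_t^m$. Jensen's inequality, symmetry, the convexity of $\cosh$ and Lemma B.1(1) give
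$$\mathbb E_te^{\langle\theta,Y_t^m-\mathbb E_tY_t^m\rangle}\le\mathbb E_t\cosh\langle\theta,Y_t^m-Y'\rangle\le\mathbb E_t\cosh\big(2\langle\theta,Y_t^m\rangle\big)\le e^{2m^2\|\theta\|^2/d}.$$

Thus Lemma B.1(3) applies to $Z_I^m$ with $v=4m^2|I|/d$. Use Markov's inequality and the same union bound as in Step 2. On an event $\mathcal E_2$ with $\mathbb P(\mathcal E_2^c)\le1/T$, for all intervals $I$ and all $m\in\mathcal M$,

$$\|Z_I^m\|^2\le\frac{16m^2|I|}d\Big(d+3\ell+\ln\frac{2M}m\Big)\le\frac{64\,\kappa\,mM|I|}d.\tag{15}$$

The last inequality uses $m\ln(2M/m)\le M$.

From now on we work on $\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$. Let $I$ be an interval inside an epoch of level $m$, and suppose that $\{x_t:t\in I\}$ has diameter at most $\delta/2$.

By (8), $\delta_0\le\delta/2$, so $\partial_{\delta_0}F(x_s)\subset\partial_\delta F(x_t)$ for all $s,t\in I$. By Lemma B.2(3) and convexity, the average of $\nabla H(x_s)$ over $s\in I$ is within $2G/T$ of $\partial_\delta F(x_t)$. Also $\sum_{s\in I}\mathbb E_sY_s^m=mS_I-Z_I^m$. With (14), we get for every $t\in I$
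$$\|\nabla F(x_t)\|_\delta\le\underbrace{\frac d{|I|}\big(m\|S_I\|+\|Z_I^m\|\big)}_{P_1}+\underbrace{\frac d{|I|}\sum_{s\in I}\Big(r_s+\frac{3G}T\Big)}_{P_2}.$$

The left side is also at most $G$, so its square is at most $2P_1^2+2GP_2$. Summing over $t\in I$ and using (15),

$$\sum_{t\in I}\|\nabla F(x_t)\|_\delta^2\le256\,dM\,m_I(Q_I+\kappa)+2dG\sum_{t\in I}\Big(r_t+\frac{3G}T\Big).\tag{16}$$

**Step 4: Choosing the windows.** Put $R=\delta/(8\eta)$ and $n=\lfloor dR^2/(8\kappa)\rfloor$. By (8), $dR^2/(8\kappa)\ge2$, so $n\ge dR^2/(16\kappa)$.

The process $V_t=\sum_{s<t}(\lambda_s-1)w_s$ is a martingale with $\mathbb E\|V_T\|^2=T$. Let $t_0=0$, and let $t_{k+1}$ be the first $t>t_k$ with $\|V_t-V_{t_k}\|\ge R$, or $\infty$ if there is none. Let $J$ count the indices $k\ge1$ with $t_k\le T$. Increments between stopping times are orthogonal, so
$$R^2\,\mathbb EJ\le\mathbb E\sum_k\|V_{t_{k+1}\wedge T}-V_{t_k\wedge T}\|^2=T.$$
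Hence

$$\frac Tn+\mathbb EJ\le\frac{17\kappa T}{dR^2}\le\frac{C\kappa\eta^2T}{d\,\delta^2}.\tag{17}$$

Partition each epoch into windows from left to right. A window starting at $i$ is $[i,j)$, where $j>i$ is the first integer satisfying at least one of these conditions:

1. $j-1$ is the last index of the epoch;
2. $j$ is a multiple of $n$;
3. $j$ is one of the times $t_k$;
4. $\|S_{[i,j)}\|\ge R$.

Each window has length at most $n$. For $t\in[i,j)$ we have $x_t-x_i=\eta(S_{[i,t)}+V_t-V_i)$, where the empty sum is zero and $\|S_{[i,t)}\|<R$. The window is contained in some $[t_k,t_{k+1})$, so the values of $V$ on it are within $2R$ of each other. The iterates in a window therefore have diameter at most $4\eta R=\delta/2$, and (16) applies.

Call a window *fast* if condition 4 holds at its end. A fast window has $Q_I\ge dR^2/(4n)\ge2\kappa$, and hence $Q_I+\kappa\le3(Q_I-\kappa)$. Every window satisfies $Q_I+\kappa\le3(Q_I-\kappa)+4\kappa$.

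By conditions 1–3 and (9), the levels of the windows that are not fast sum to at most $M(2+T/n+J)$. Inequality (13) holds for all partitions simultaneously, so it holds for this random one. Therefore

$$\sum_Im_I(Q_I+\kappa)\le3W+57\,d\ell M+4\kappa M\Big(2+\frac Tn+J\Big).\tag{18}$$

**Step 5: Conclusion.** Sum (16) over the windows and insert (18). The resulting upper bound is valid on $\mathcal E$ and is nonnegative everywhere, so we may take its unrestricted expectation. The index $t=0$ contributes at most $G^2$. The event $\mathcal E^c$ has probability at most $5/T$ and contributes at most $5G^2$.

By (10), (12) and (17),
$$\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|_\delta^2\le C\,dM\Big[\frac D\eta+G\sqrt{d\ell}+d\ell M+\kappa M+\frac{\kappa^2M\eta^2T}{d\,\delta^2}\Big]+C\,dG^2.$$

Finally, $G^2\ell\le\kappa M^2$ and $d\le\kappa\le2d\ell$. These give $G\sqrt{d\ell}\le\kappa M\le2d\ell M$ and $dG^2\le2d^2M^2$. Dividing by $T$,
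$$\boxed{\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|_\delta^2\le C\left[\frac{dMD}{\eta T}+\frac{\kappa^2M^2\eta^2}{\delta^2}+\frac{d^2M^2\ell}T\right].}\qquad∎$$

### C.5 Proof of Corollary 4.3

Here $M$ is as in the statement of Theorem 4.2. Since $\ell\ge1$, we have $\ell/\kappa\ge1/(d+1)$. The condition on $\zeta$ then gives $\kappa M^2\le4G^2\ell$. The last term of Theorem 4.2 is thus at most $4dG^2\ell^2/T$.

(a) For the stated $\eta$, the first two terms both equal $\big(d\kappa M^2D/(\delta T)\big)^{2/3}$. This gives the first bound. That bound is at most $\tau^2$ once
$$\frac T{\ln T}\ge\frac{CdG^2D}{\delta\tau^3}\qquad\text{and}\qquad\frac T{\ln^2T}\ge\frac{CdG^2}{\tau^2}.$$
Both conditions hold for a $T$ of the stated order.

(b) The algorithm does not take $\delta$ as an input, so we may apply Theorem 4.2 with $\delta^2=\kappa M\eta/L$. By (2),
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le C\Big[\frac{dMD}{\eta T}+L\kappa M\eta+\frac{dG^2\ell^2}T\Big].$$
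For the stated $\eta$, the first two terms both equal $\sqrt{d\kappa M^2LD/T}\le2G\sqrt{dLD\ell/T}$. ∎
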